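\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\nulls}{\mathcal{H}_0}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Online FDR control with e-values, one test at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter who makes her $k$th discovery raises her false discovery
proportion by at most $1/k$. We show that this observation is enough to prove
that the e-LOND algorithm of Xu and Ramdas controls the false discovery rate
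(FDR) under arbitrary dependence. The proof examines a single test, does not
use self-consistency, and bounds the increase in FDR at every step. We obtain
the other half of their theorem, that e-LOND strictly dominates reshaped LOND,
from one linear inequality and two fixed inputs, with no case analysis. We
also identify the degenerate parameters for which strictness is false.
\end{abstract}

\tableofcontents

\section{Introduction}

A laboratory that screens one compound after another has to act on each result
before it sees the next. Online multiple testing models this by a stream of
null hypotheses $H_1,H_2,\dots$, of which an unknown set $\nulls\subseteq\N$
is true. At time $t$ we either reject $H_t$ or pass over it for good. Write
$\R_t$ for the set of indices rejected up to time $t$, with $\R_0=\emptyset$.
The \emph{false discovery proportion} and \emph{false discovery rate} are
\[
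  \FDP(\R):=\frac{|\R\cap\nulls|}{|\R|\vee1},\qquad
  \FDR(\R):=\E[\FDP(\R)],
\]
and the aim is to keep $\FDR(\R_t)\le\alpha$ at all times, for a given
$\alpha\in[0,1]$.

The main theorem of \citet[Theorem 1]{xu2024} says that their e-LOND algorithm
does so under any dependence between the tests, and that it strictly dominates
the earlier r-LOND algorithm. This note gives a simpler proof of that theorem,
using only the definitions.

\paragraph{E-values and test levels.}
Each $H_t$ comes with an \emph{e-value}, a random variable $E_t\in[0,\infty)$
such that $\E[E_t]\le1$ if $t\in\nulls$. Nothing else is assumed about the
joint law of $(E_t)$. An algorithm chooses a level $\alpha_t\ge0$ and rejects
$H_t$ when $\alpha_tE_t\ge1$. Equivalently, it rejects when the p-value
$1/E_t$ is at most $\alpha_t$, where $1/0=\infty$.

\paragraph{Our contributions.}
\begin{enumerate}
\item \emph{FDR control from a single test.} The existing direct proofs expand
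the FDP at time $t$ into a sum over all earlier nulls. Each term has a
denominator that depends on decisions made after that null was tested, and
this denominator must be reconciled with the level used at the time. We need
neither the expansion nor the reconciliation. We show instead that the $t$th
test raises the FDR by at most its own share of $\alpha$, which is a stronger
statement.

\item \emph{Strict domination without cases.} The original proof sorts
reshaping functions into two classes and builds an input for each class. We
get both domination and strictness from one inequality that holds for every
reshaping function.
\end{enumerate}
The known proofs are already short, so the gain is modest. In particular, the
self-consistency proof of FDR control can also be compressed to a few lines.
For that half of the theorem, what we save is ingredients more than length.

\paragraph{Outline.}
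Section~\ref{sec:elond} recalls the algorithms and states the results.
Section~\ref{sec:related} traces the ideas to their sources,
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion}
concludes. The appendices treat boundary cases and a comparison with
self-consistency. The main proof does not depend on them.

\section{e-LOND: FDR control via increments}\label{sec:elond}

Fix a \emph{discount sequence} $(\gamma_t)$, that is, nonnegative numbers with
$\sum_t\gamma_t\le1$. One algorithm \emph{dominates} another if its discovery
set contains that of the other at every time and on every input sequence. It
\emph{strictly dominates} if, in addition, the containment is proper for some
input and some time.

\subsection{Prior work: reshaping and self-consistency}

A \emph{reshaping function} \citep{blanchard2008} has the form
$\beta(r)=\int_{[0,r]}x\,d\nu(x)$ for a probability measure $\nu$ on
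$[0,\infty)$. Let $(\beta_t)$ be a sequence of such functions. From now on
$(\R_t)$ denotes the discovery sets of e-LOND, and $(\R'_t)$ those of r-LOND
\citep{javanmard2015,zrnic2021} applied to $(1/E_t)$. With
$k_t:=|\R_{t-1}|+1$ and $k'_t:=|\R'_{t-1}|+1$, the two algorithms use the
levels
\begin{equation}\label{eq:levels}
  \alpha_t^{\text{e-LOND}}:=\alpha\gamma_t\,k_t,\qquad
  \alpha_t^{\text{r-LOND}}:=\alpha\gamma_t\,\beta_t(k'_t).
\end{equation}

The simplest earlier proof of FDR control that we know checks that each $\R_t$
is self-consistent and then applies the following result. We quote it only for
comparison.

\begin{fact}[{\citealp[Proposition 2.1]{fischer2024}}]\label{fact:sc}
Call a finite set $\R\subseteq\N$ \emph{self-consistent} if
$\alpha\gamma_i|\R|E_i\ge1$ for every $i\in\R$. Then
$\E[\sup_{\R}\FDP(\R)]\le\alpha$, where the supremum is over all
self-consistent sets.
\end{fact}

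\subsection{The one-step guarantee}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Under arbitrary dependence between the e-values, for every $t\in\N$,
\[
  \FDR(\R_t)\le\FDR(\R_{t-1})+\alpha\gamma_t,
  \qquad\text{and hence}\qquad \FDR(\R_t)\le\alpha .
\]
\item[(b)] For every sequence of reshaping functions, e-LOND dominates r-LOND
applied to $(1/E_t)$. The domination is strict whenever at least two of the
numbers $\alpha\gamma_t$ are positive.
\end{enumerate}
\end{theorem}

The idea behind (a) is to write the rejection rule of e-LOND as
\begin{equation}\label{eq:rule}
  t\in\R_t\quad\Longleftrightarrow\quad\frac1{k_t}\le\alpha\gamma_tE_t .
\end{equation}
The quantity $1/k_t$ is the most that rejecting $H_t$ can add to the FDP, and
$\alpha\gamma_tE_t$ has mean at most $\alpha\gamma_t$ when $H_t$ is true. The
proof is in Section~\ref{sec:mainproof}.

\begin{remark}
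The positivity condition in (b) does not appear in the statement of
\citet{xu2024}, but their proof uses $\alpha\gamma_1>0$ and
$\alpha\gamma_2>0$. Some condition is necessary, since the two algorithms
coincide when $\alpha=0$. Appendix~\ref{sec:degenerate} settles the remaining
parameters, so strictness is proved here in every case where it is true.
\end{remark}

The same step controls the total upward movement of the FDP over the whole
stream. This recovers the bound on the supremum due to
\citet[Proposition 2.3]{fischer2024}.

\begin{corollary}\label{cor:sup}
Under arbitrary dependence between the e-values,
\[
  \E\Big[\sup_{t\in\N}\FDP(\R_t)\Big]\le
  \E\Big[\sum_{t\in\N}\big(\FDP(\R_t)-\FDP(\R_{t-1})\big)_+\Big]\le
  \alpha\sum_{t\in\nulls}\gamma_t .
\]
\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{Online multiple testing}
The problem goes back to \citet{foster2008}. LOND and its correction for
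arbitrary dependence are due to \citet{javanmard2015}, and general reshaping
functions were brought to LOND by \citet{zrnic2021}. The e-LOND algorithm, its
FDR control and its domination of r-LOND are due to \citet{xu2024}.

\paragraph{E-values}
Self-consistency was introduced by \citet{blanchard2008} and applied to
e-values by \citet{wang2022}. Charging each false discovery to its own e-value
is the idea of the latter paper, and our proof uses it too. \citet{xu2024}
carry it to the online setting by replacing the denominator $|\R_t|$ with
$|\R_{i-1}|+1$ in the term for the $i$th hypothesis. The frameworks of
\citet{zhang2025} and \citet{kuang2026} build on the same replacement.
\citet{fischer2024} instead raise the level of the $i$th test to
$\alpha\gamma_i|\R_t|$, which leads to Fact~\ref{fact:sc}.

The closest antecedent of our proof of (a) is in \citet[proof of
Theorem~2]{xu2026}. To show that their closed e-LOND improves on e-LOND, they
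check that a family of FDP constraints, one for each candidate set of nulls,
survives one more rejection. The arithmetic of \eqref{eq:false} below is
implicit in that check. Our observation is that this arithmetic proves FDR
control by itself, with no closure principle or collection of intersection
e-values.

\paragraph{Reshaping functions}
\citet[Section 3.2.3]{blanchard2008} remark that $\beta(r)\le r$, with
equality at no more than one positive point. \citet{xu2024} exploit this at
$r=1,2$ in a case analysis, and our two inputs are adapted from their two
cases. Inequality \eqref{eq:beta} below is a linear form of the remark that
makes the cases unnecessary. At $r=2$ it reads
$\beta(1)+(\beta(2)-\beta(1))/2\le1$, a two-term sum of the kind that appears
in the bound of \citet{hommel1983}.

\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

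\paragraph{(a)}
The FDP can rise at time $t$ only if $H_t$ is true and is rejected. In that
event $|\R_t|=k_t$, and \eqref{eq:rule} gives
\begin{equation}\label{eq:false}
  \FDP(\R_t)=\frac{|\R_{t-1}\cap\nulls|}{k_t}+\frac1{k_t}
  \le\FDP(\R_{t-1})+\alpha\gamma_tE_t .
\end{equation}
So the rise is always at most $\alpha\gamma_tE_t\ind{t\in\nulls}$, whose
expectation is at most $\alpha\gamma_t$. As $\FDR(\R_0)=0$ and
$\sum_t\gamma_t\le1$, the FDR never exceeds $\alpha$.

\paragraph{(b)}
Integrating $x\ind{x\le r/2}+x\ind{x\le r}\le r$ against $\nu$ shows that
every reshaping function satisfies
\begin{equation}\label{eq:beta}
  \beta(r/2)+\beta(r)\le r\qquad\text{for all }r\ge0 .
\end{equation}
If $\R'_{t-1}\subseteq\R_{t-1}$, then $\beta_t(k'_t)\le k'_t\le k_t$ by
\eqref{eq:beta}, so $\R'_t\subseteq\R_t$ by \eqref{eq:levels}. Domination
follows by induction from $\R'_0=\R_0=\emptyset$.

For strictness, take $i<j$ with $\alpha\gamma_i,\alpha\gamma_j>0$. Consider
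the two inputs that vanish outside $\{i,j\}$ and have
\[
  (\alpha\gamma_iE_i,\ \alpha\gamma_jE_j)=(0,1)
  \qquad\text{and}\qquad
  (\alpha\gamma_iE_i,\ \alpha\gamma_jE_j)=(1,\tfrac12).
\]
By \eqref{eq:rule}, $\R_j=\{j\}$ on the first and $\R_j=\{i,j\}$ on the
second. To match both sets, r-LOND would need $\beta_j(1)\ge1$ and
$\beta_j(2)\ge2$. This contradicts \eqref{eq:beta} at $r=2$.\qed

\subsection{Proof of Corollary~\ref{cor:sup}}

A sequence that starts at zero never exceeds the sum of its positive
increments, which gives the first inequality. By the proof of (a), the $t$th
term of that sum is at most $\alpha\gamma_tE_t\ind{t\in\nulls}$. The terms are
nonnegative, so we may take expectations term by term, which gives the second
inequality.\qed

\section{Conclusion}\label{sec:conclusion}

The e-LOND algorithm rejects $H_t$ exactly when $\alpha\gamma_tE_t$ covers the
largest rise in FDP that the rejection could cause. This rise is $1/k_t$, and
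it occurs when the rejection is the first false one. Read in this way, the
rejection rule is already a proof of FDR control, and $\alpha\gamma_t$ is the
amount of FDR that the $t$th test may spend. Dependence plays no role because
each step takes the expectation of only one e-value.

\appendix

\section{Comments on the statement of the theorem}

\subsection{Degenerate parameters}\label{sec:degenerate}

\begin{proposition}
Let $J:=\{t:\alpha\gamma_t>0\}$. The domination in Theorem~\ref{thm:main}(b)
fails to be strict if and only if either $J=\emptyset$, or $J=\{j\}$ and
$\beta_j(1)=1$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} covers $|J|\ge2$. Neither algorithm rejects outside
$J$, so they agree if $J=\emptyset$. If $J=\{j\}$, their levels at time $j$
are $\alpha\gamma_j$ and $\alpha\gamma_j\beta_j(1)$. These are equal if
$\beta_j(1)=1$. Otherwise $\beta_j(1)<1$ by \eqref{eq:beta}, and only e-LOND
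rejects when $\alpha\gamma_jE_j=1$.
\end{proof}

\subsection{Other conventions}

\paragraph{Levels truncated at one.}
The levels in \eqref{eq:levels} can exceed one. Theorem~\ref{thm:main} remains
true if both are truncated at one. Part (a) uses only the forward implication
in \eqref{eq:rule}, and truncation preserves the order of the two levels. For
strictness, replace $\frac12$ in the second input by
$y:=\max\{\frac12,\alpha\gamma_j\}$, which is less than one because
$\alpha\gamma_i>0$. All nonzero entries of both inputs are then at least one,
so e-LOND makes the same rejections as before. Matching them requires
$\beta_j(1)\ge1$ and $\beta_j(2)\ge1/y>1$, which again contradicts
\eqref{eq:beta}.

\paragraph{Infinite e-values.}
Theorem~\ref{thm:main} also remains true if $E_t=\infty$ is allowed and is
always rejected. Part (a) uses \eqref{eq:rule} only for null e-values, which
are finite almost surely. Part (b) uses only a comparison of levels and two
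finite inputs.

\paragraph{Strictness with positive probability.}
Let $H_i$ and $H_j$ be false, and choose between the two inputs in the proof
of (b) by a fair coin. This is a valid law for the e-values, and it does not
depend on $(\beta_t)$. Under it, $\R'_j\subsetneq\R_j$ with probability at
least $\frac12$, whatever the reshaping functions are.

\section{Self-consistency does not give the one-step bound}

Take $\alpha=\frac12$ and $(\gamma_1,\gamma_2)=(\frac23,\frac13)$. Let $H_1$
be true, with $E_1=\frac32$ with probability $\frac23$ and $E_1=0$ otherwise.
Let $H_2$ be false, with $E_2=3$. Consider a procedure that may revisit
earlier acceptances, as in \citet{fischer2024}. It reports $\emptyset$ at
time~1. At time~2 it reports $\{1,2\}$ if $E_1=\frac32$, and $\emptyset$
otherwise. These sets are nested and self-consistent, but the FDR rises from
$0$ to $\frac13$, which exceeds $\alpha\gamma_2=\frac16$. Thus the first
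inequality of Theorem~\ref{thm:main}(a) does not follow from self-consistency
alone.

\end{document}
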